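\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathcal{X}}

\begin{document}

\begin{frontmatter}

\title{A short proof of the stochastic mean-shift clustering theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Lapidot, Sepulcre and Trigano that the stochastic mean-shift algorithm almost surely splits a sample into fixed, well-separated clusters of vanishing diameter. The proof rests on one elementary inequality: a weighted sum of the diameters of all subsamples decreases in expectation at each step. Summing this inequality shows that every trajectory has finite length, and the clusters are read off from the limits. No smoothness of the weight function is needed. As an application, the same argument handles random bandwidths.
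\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Mean-shift methods cluster a sample by repeatedly replacing points with local weighted averages. The two classical versions are the \textit{mean-shift} (MS)~\cite{FH} and the \textit{blurring mean-shift} (BMS)~\cite{Cheng}; the convergence of the latter is studied in~\cite{Chen,YT}. Lapidot, Sepulcre and Trigano~\cite{LST} analyzed the \textit{stochastic mean-shift} (SMS), which moves a single random point at each step. Their main theorem~\cite[Theorem~2]{LST} says that stable, separated clusters form almost surely. They prove convergence of the points themselves only when the diameter of the sample is less than the bandwidth.

The proof in~\cite{LST} treats SMS as gradient ascent. An ascent inequality shows that the partial gradient at the selected point tends to zero, and a sequence of stopping times extends this to the full gradient. Compactness and a description of the critical points taken from~\cite{YT} then exclude intermediate distances, and a last argument prevents points from jumping between clusters. The same scheme is used for random bandwidths in~\cite{TSL}.

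Closely related results come from the study of consensus. With flat weights, SMS is the asynchronous Hegselmann--Krause model, analyzed with a potential function in~\cite{EB}. Hendrickx and Tsitsiklis~\cite{HT} proved the convergence of reciprocal averaging in continuous time by giving geometric weights to the sorted values; see~\cite{BM} for discrete time. The work closest to ours is that of Touri and Langbort~\cite{TL}, who extended this method to random, history-dependent averaging. Their Theorem~1, applied to each coordinate, already implies the almost sure convergence of SMS. Its proof establishes a reciprocity property for adapted sequences of random sets, applies the martingale convergence theorem to sums of sorted values, and then passes from the sorted values back to the labelled points.

In this work we replace both routes by one finite computation with the diameters of subsamples. It uses the triangle inequality and the fact that deleting a point cannot increase a diameter. The only probabilistic step is to sum expectations. We need no gradient, stopping time, compactness argument, sorting or martingale convergence theorem, and we invoke none of the results above. Our contribution is this proof. The idea of absorbing a bounded asymmetry with geometric weights comes from~\cite{HT} (see Remark~\ref{rem:line}). The view of averaging as the mean of a random copying rule is familiar from the voter model~\cite{HL,PVFT}.

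Section~\ref{sec:sms} describes the algorithm, Section~\ref{sec:theory} states the results, and Section~\ref{sec:dsms} applies them to random bandwidths. Complete proofs are in the supplementary material that follows the references.

\section{Description of the Stochastic Mean Shift (SMS)}
\label{sec:sms}

We fix a bandwidth $h>0$ and write $[n]=\{1,\dots,n\}$. A \textit{state} is a list $\X=[\x_i]_{i\in[n]}$ of points of $\re^d$. Table~\ref{tab:notations} collects the remaining notation.

\begin{table}[ht]
\centering
\caption{Main notations}
\label{tab:notations}
\begin{tabular}{ll}
\toprule
Notation & Meaning\\
\midrule
$\|\cdot\|$, $|S|$ & Euclidean norm, cardinality of $S$\\
$w_{ij}$, $p_{ij}$ & symmetric weights, averaging coefficients\\
$\X_i$ & the state obtained from $\X$ by shifting point $i$\\
$\X^{(k)}=[\x_i^{(k)}]_{i\in[n]}$ & the state after $k$ steps\\
$D(S)$ & diameter of the subsample indexed by $S$\\
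\bottomrule
\end{tabular}
\end{table}

\begin{definition}\label{def:weight}
A \textit{weight function} is a non-increasing map $g:[0,\infty)\to[0,\infty)$ that is positive on $[0,1)$.
\end{definition}

The kernels of~\cite{LST} come from a convex, non-increasing $C^1$ profile $\kappa$ with $\kappa'<0$ on $[0,1)$. The algorithm there uses $g=-\kappa'$ on $[0,1)$ and $g=0$ elsewhere. This $g$ is non-increasing because $\kappa$ is convex, so Definition~\ref{def:weight} covers all these kernels. It also covers the flat weights $\mathbf{1}_{[0,1)}$ and $\mathbf{1}_{[0,1]}$.

\subsection{Reminders on the mean-shift weights}

Given a state $\X$ and indices $i,j\in[n]$, put
\[
w_{ij}=\frac{g\left(\|\x_i-\x_j\|^2/h^2\right)}{g(0)},
\qquad
p_{ij}=\frac{w_{ij}}{\sum_{l\in[n]}w_{il}}.
\]
The mean-shift operator sends $\x_i$ to the convex combination $\sum_j p_{ij}\x_j$. We have $w_{ij}=w_{ji}\in[0,1]$ and $w_{ii}=1$, so each sum $\sum_l w_{il}$ lies in $[1,n]$. Hence
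\begin{equation}\label{eq:recip}
p_{ji}\le w_{ij}\le n\,p_{ij}.
\end{equation}

\subsection{Stochastic mean-shift algorithm}

Let $\X_i$ be the state obtained from $\X$ by replacing $\x_i$ with $\sum_j p_{ij}\x_j$ and leaving the other points in place. The SMS sequence started at a given state $\X^{(0)}$ is defined by
\[
\X^{(k+1)}=\bigl(\X^{(k)}\bigr)_{i_k},\qquad k\ge0,
\]
where the indices $i_0,i_1,\dots$ are independent and uniform on $[n]$.

\section{Theoretical results}
\label{sec:theory}

Throughout, $g$ is any weight function. We first state the one inequality that we need, and then the clustering theorem.

\subsection{Descending property of Stochastic Mean Shift}

For a state $\X$ and a nonempty set $S\subseteq[n]$, let $D(S)=\max_{a,b\in S}\|\x_a-\x_b\|$. Define the non-negative quantities
\[
V(\X)=\sum_{\emptyset\ne S\subseteq[n]}n^{|S|}\,D(S),
\qquad
R(\X)=\sum_{i,j\in[n]}p_{ij}\,\|\x_i-\x_j\|.
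\]
On average, one step of SMS lowers $V$ by at least $R$.

\begin{proposition}\label{prop:descent}
Every state $\X$ satisfies
\[
\frac1n\sum_{i\in[n]}V(\X_i)\le V(\X)-R(\X).
\]
\end{proposition}

The weights $n^{|S|}$ have a simple explanation. Moving point $i$ onto point $j$ cannot enlarge a subsample that contains both, but it may enlarge one that contains $i$ and not $j$. Adding $j$ to a set of the second kind multiplies its weight by $n$, and this pays for the asymmetry allowed by~\eqref{eq:recip}.

\begin{remark}\label{rem:line}
Let $d=1$ and let $y_1\le\dots\le y_n$ be the sorted points. Grouping the subsets by their largest and by their smallest rank gives
\[
V=n\sum_{r=1}^n\left((n+1)^{r-1}-(n+1)^{n-r}\right)y_r .
\]
Thus $V$ is a coordinate-free version of the geometrically weighted sums of~\cite{HT,BM,TL}. Writing it with subsets removes the need to track changes in the order of the points. This formula is not used in the proofs.
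\end{remark}

\subsection{Clustering and convergence results for SMS}

Part~(b) of the next theorem contains the full statement of~\cite[Theorem~2]{LST}, in which $\tau\in(0,h/2)$.

\begin{theorem}\label{thm:main}
For every initial state $\X^{(0)}$, the following hold with probability one.
\begin{enumerate}
\item[(a)] Each sequence $(\x_i^{(k)})_{k\ge0}$ has finite length and converges to a point $\x_i^*$. Any two of these limits are equal or at distance at least $h$.
\item[(b)] There is a partition $J_1,\dots,J_M$ of $[n]$ with the following property. For each $\tau>0$ there is an integer $K$ such that, for all $k\ge K$,
\begin{align*}
\|\x_i^{(k)}-\x_j^{(k)}\|&<\tau &&\text{if $i,j$ lie in the same block,}\\
\|\x_i^{(k)}-\x_j^{(k)}\|&>h-\tau &&\text{if $i,j$ lie in different blocks.}
\end{align*}
In particular, the diameter of each cluster $\{\x_i^{(k)}:i\in J_l\}$ tends to $0$.
\end{enumerate}
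\end{theorem}

The single-cluster result~\cite[Theorem~3]{LST}, which has a separate proof there, follows at once.

\begin{corollary}\label{cor:one}
If $\X^{(0)}$ has diameter less than $h$, then almost surely all the points converge to a common limit.
\end{corollary}

\subsection{Practical Convergence Diagnosis}

The function $V$ serves only in the proof and never has to be computed. Since the shifts are almost surely summable, a rule that stops when the latest shifts are below a positive threshold terminates almost surely. However, $V(\X^{(0)})$ is at least $n^n$ times the diameter of the sample, so our argument gives no practical bound on the running time. For flat weights, polynomial bounds on the expected time to approach equilibrium are given in~\cite{EB}.

\section{Application to Random Bandwidths}
\label{sec:dsms}

The doubly stochastic mean-shift of~\cite{TSL} changes the bandwidth at every step, independently of the selected indices. As $V$ does not depend on the bandwidth, our proof applies to it as well.

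\begin{corollary}\label{cor:dsms}
Suppose that step $k$ uses a bandwidth $h_k\ge h_{\min}$, where $h_{\min}>0$ is a constant and the random sequence $(h_k)$ is independent of $(i_k)$. Then Theorem~\ref{thm:main} holds with $h_{\min}$ in place of $h$.
\end{corollary}

This recovers~\cite[Theorem~2]{TSL} without using the particular law of the bandwidths chosen there.

\section{Conclusion}

The clustering theorem for SMS follows from a single descent inequality for the diameters of subsamples. The same inequality gives convergence of the points, and it allows discontinuous weight functions and varying bandwidths. Its constants are large, so useful rates of convergence call for other tools.

\clearpage
\begin{center}
{\Large Supplementary Material}
\end{center}

\section*{Proof of Proposition~\ref{prop:descent}}

Shifting point $i$ affects only the sets $S$ that contain $i$. For such a set, write $S_{i\to j}=(S\setminus\{i\})\cup\{j\}$. With $D$ always computed before the shift, the diameter $D'(S)$ after the shift satisfies
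\begin{equation}\label{eq:convex}
D'(S)\le\sum_j p_{ij}\,D(S_{i\to j}).
\end{equation}
Indeed, any two indices of $S\setminus\{i\}$ belong to every $S_{i\to j}$, and for $a\in S\setminus\{i\}$ we have $\|\sum_j p_{ij}\x_j-\x_a\|\le\sum_j p_{ij}\|\x_j-\x_a\|$, where $j,a\in S_{i\to j}$. Since $S_{i\to i}=S$, it follows that
\begin{equation}\label{eq:change}
V(\X_i)-V(\X)\le\sum_{j:\,j\ne i}p_{ij}\sum_{S\ni i}n^{|S|}\bigl(D(S_{i\to j})-D(S)\bigr).
\end{equation}

For $i\ne j$, define
\[
A_{ij}=\sum_{T\supseteq\{i,j\}}n^{|T|-1}\bigl(D(T)-D(T\setminus\{i\})\bigr).
\]
Every term is non-negative, so the term $T=\{i,j\}$ gives $A_{ij}\ge n\|\x_i-\x_j\|$.

The sets $S\ni i$ come in pairs $T$ and $T\setminus\{j\}$, with $T\supseteq\{i,j\}$, and $S_{i\to j}=T\setminus\{i\}$ for both. In the inner sum of~\eqref{eq:change}, the sets $S=T$ contribute $-nA_{ij}$, and the sets $S=T\setminus\{j\}$ contribute
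\[
\sum_{T\supseteq\{i,j\}}n^{|T|-1}\bigl(D(T\setminus\{i\})-D(T\setminus\{j\})\bigr)=A_{ji}-A_{ij}.
\]
The inner sum therefore equals $A_{ji}-(n+1)A_{ij}$. Sum~\eqref{eq:change} over $i$, exchange $i$ and $j$ in the terms $p_{ij}A_{ji}$, and use $p_{ji}\le np_{ij}$ from~\eqref{eq:recip}:
\begin{align*}
\sum_i\bigl(V(\X_i)-V(\X)\bigr)
&\le\sum_{i\ne j}\bigl(p_{ji}-(n+1)p_{ij}\bigr)A_{ij}\\
&\le-\sum_{i\ne j}p_{ij}A_{ij}\;\le\;-n\,R(\X).
\end{align*}
Dividing by $n$ gives the claim. \qed

\section*{Proof of Theorem~\ref{thm:main}}

Write $R_k=R(\X^{(k)})$. The index $i_k$ is uniform and independent of $\X^{(k)}$, so Proposition~\ref{prop:descent} gives $\E R_k+\E V(\X^{(k+1)})\le\E V(\X^{(k)})$. Since $V\ge0$, summing over $k$ yields
\[
\E\sum_{k\ge0}R_k\le V(\X^{(0)})<\infty .
\]
Hence $\sum_k R_k<\infty$ almost surely. Fix an outcome for which this holds.

\medskip
(a) In any state, the shift $\sum_j p_{ij}(\x_j-\x_i)$ has norm at most $R(\X)$. Thus $\|\x_i^{(k+1)}-\x_i^{(k)}\|\le R_k$ for all $i$ and $k$, so each trajectory has finite length and converges to some $\x_i^*$.

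Suppose that $\rho=\|\x_i^*-\x_j^*\|$ lies in $(0,h)$, and choose $r\in(\rho,h)$. For all large $k$ we have $\rho/2\le\|\x_i^{(k)}-\x_j^{(k)}\|\le r$. By~\eqref{eq:recip} and Definition~\ref{def:weight},
\begin{equation}\label{eq:lower}
R_k\ge\frac{g(r^2/h^2)}{n\,g(0)}\cdot\frac{\rho}{2}>0
\end{equation}
for these $k$. This contradicts $R_k\to0$.

\medskip
(b) Put $i$ and $j$ in the same block when $\x_i^*=\x_j^*$. Given $\tau>0$, choose $K$ such that $\|\x_i^{(k)}-\x_i^*\|<\tau/2$ for all $i\in[n]$ and $k\ge K$. Both inequalities now follow from~(a) and the triangle inequality. \qed

\section*{Proof of Corollary~\ref{cor:one}}

By~\eqref{eq:convex} with $S=[n]$, the diameter of the sample never increases. The limits are therefore at mutual distances less than $h$, and they coincide by Theorem~\ref{thm:main}(a). \qed

\section*{Proof of Corollary~\ref{cor:dsms}}

By independence, we may condition on $(h_k)$ and treat it as deterministic. Proposition~\ref{prop:descent} holds for every bandwidth, with the same function $V$. Repeat the proof of Theorem~\ref{thm:main}, computing $R_k$ with the bandwidth $h_k$ and taking $0<\rho<r<h_{\min}$. Since $g(r^2/h_k^2)\ge g(r^2/h_{\min}^2)$, the bound~\eqref{eq:lower} holds with $h_{\min}$ in place of $h$. The rest of the proof is unchanged. \qed

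\end{document}
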